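# Fitting a Switching Sequence of Graph Labelings: The Price of Explicit Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Pontil (2015) predict a sequence that switches among $K$ graph labelings with a polynomial time algorithm whose memory of the labelings is implicit. They conjecture that fitting the labelings explicitly is NP-hard, and propose looking for approximate fits. We determine how good such fits can be.

Fix $K\ge3$ and suppose that $K$ labelings fit a sample with sufficiently small error. We give a randomized polynomial time algorithm that reaches error $\varepsilon$ with $(1/\varepsilon)^{\lambda_K+o(1)}$ labelings, where $\lambda_K=K-2$ for even $K$ and $\lambda_K=K-2-(K-1)/K^2$ for odd $K$. Given the recently announced Unique Games theorem, this exponent is optimal for every $K\ge 3$ unless NP = RP. For fixed $\varepsilon<1/2$ the number of labelings needed is exponential in $K$, and we determine the rate. Under the same assumptions, the same thresholds hold for proper online multitask learners, and for noise-free switching sequences when a constant factor more switches are allowed.

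**Keywords:** learning over graphs, switching, long-term memory, proper learning, hardness of approximation

## 1. Introduction

Suppose that nature holds $K$ binary labelings of an $n$-vertex graph. On each trial it shows a vertex together with the label given to it by the active labeling, and it changes the active labeling $S$ times in all. Herbster et al. (2015) showed that the labels can be predicted online, in polynomial time, with

$$\tilde{\mathcal O}\Big(\Big(S+R_{\mathcal G}\sum_{k=1}^K\phi_k\Big)K\log n\Big)$$

mistakes, where $\phi_k$ is the cut of the $k$-th labeling and $R_{\mathcal G}$ is the resistance diameter. Each labeling is paid for once, however often it returns. Their general model replaces the time axis by a *latent graph*, whose unobserved labeling selects the active labeling.

Their algorithm stores a matrix and never produces the labelings. The paper ends by conjecturing that empirical error minimization for the model is NP-hard, and by suggesting that the algorithm might yield approximate minimizers. We ask how far this can go. If $K$ labelings explain the data, how many labelings does a polynomial time algorithm need in order to explain all but a fraction $\varepsilon$ of it?

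Let $\Phi$ be the standard normal distribution function, and define

$$\lambda_K:=\begin{cases}K-2&K\text{ even},\\[2pt] K-2-\dfrac{K-1}{K^2}&K\text{ odd}.\end{cases}$$

Given the Unique Games theorem and NP ≠ RP, we prove that the required number $L$ of labelings satisfies

$$\log L=(1+o(1))\,\frac{\lambda_K}{2}\,\Phi^{-1}(\varepsilon)^2. \tag{1}$$

This holds as $\varepsilon\to0$ with $K\ge3$ fixed, where it reads $L=(1/\varepsilon)^{\lambda_K+o(1)}$. It also holds as $K\to\infty$ with $\varepsilon<1/2$ fixed. The first exponents are $\lambda_3=7/9$, $\lambda_4=2$ and $\lambda_5=71/25$. In the switching setting the data are noise-free and the fit may use $\mathcal O(S)$ switches. When the latent labeling is unconstrained, the data may contain an arbitrarily small constant fraction of noise.

The lower bound is explicit. For instance, on a sequence generated by 20 labelings with $S$ switches, it is NP-hard to reach 10% error with two million labelings and any constant multiple of $S$ switches. Thus the implicit memory of the online algorithm cannot be made explicit efficiently without an exponential increase in the number of labelings.

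Changing the representation does not help. Under the same assumptions, every efficiently computed and efficiently evaluated description of a fit with error $\varepsilon$ needs $\Omega(K)$ bits per latent vertex, although $\lceil\log_2K\rceil$ bits suffice without the time constraint.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm, and Section 5 proves the matching bounds. Section 6 treats multitask prediction and switching.

## 2. Related Work

Long-term memory for finitely many experts goes back to Bousquet and Warmuth (2002). For graph labelings and kernel classifiers, the bound of Herbster et al. (2015) was sharpened and extended to noisy data by Herbster, Pasteris and Tse (2020a,b). These later algorithms also predict with a matrix.

Bare NP-hardness of exact fitting is not new. It follows from Feige (2014) for $K=2$, and from the work of Ganian et al. (2018) on completing a matrix with few distinct rows. Graph coloring also embeds in the problem: take a latent vertex for each vertex and an observed vertex for each edge, and give the two endpoints opposite labels. The hardness of approximate coloring (Dinur et al., 2009; Guruswami and Sandeep, 2020), based on $d$-to-1 games, therefore excludes a perfect fit with any constant $L$. Hardt et al. (2014) use coloring in a similar way for low-rank completion. This embedding cannot give (1), because $(1/\varepsilon)^{1-2/K+o(1)}$ colors suffice to color all but a fraction $\varepsilon$ of the edges properly, by the method of Karger et al. (1998). Our exponent grows linearly in $K$.

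Raghavendra (2008) showed that, given the hardness of unique games, a generic semidefinite program is optimal for each constraint satisfaction problem. Brakensiek et al. (2023) study promise versions. These results do not compute the threshold for our problem. Exponential gaps related to ours appear in the proof systems of Chan (2016) and in the work of Canonne et al. (2015), which is the closest in spirit. There, $k$ bits of communication become $2^{\Theta(k)}$ bits when shared randomness is imperfect, by a Gaussian protocol and an invariance argument. Hirahara (2022) proved NP-hardness of learning with arbitrary short programs as hypotheses. We know of no earlier determination of the tradeoff (1).

Several of our tools are borrowed. Selecting the best of $L$ Gaussian vectors is due to Frieze and Jerrum (1997) and Karger et al. (1998), and thresholds that depend on a bias appear in Lewin et al. (2002). The reductions follow the long code method of Khot et al. (2007) and Dinur et al. (2009). They use the inequality of Borell (1985) and the invariance principles of Mossel et al. (2010) and Mossel (2010). Our contribution is a relaxation and a test whose guarantees meet for every $K\ge 3$, together with the Gaussian inequality that odd $K$ requires.

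## 3. Problem

We write $\mathbb N_d=\{1,\dots,d\}$ and $(x)_+=\max(x,0)$. The indicator of an event is $\mathcal I(\cdot)$, and $\log$ is the natural logarithm.

There is an observed graph $\mathcal G$ on $\mathbb N_n$ and a latent graph $\mathcal H$ on $\mathbb N_p$. An *$L$-hypothesis* $h$ consists of labelings $\boldsymbol\omega_1,\dots,\boldsymbol\omega_L\in\{-1,1\}^n$ and a latent labeling $\boldsymbol\mu\in\mathbb N_L^p$. It predicts $h(i,j)=\omega_{\mu_j,i}$. The cut of a labeling is the number of edges whose endpoints have different labels, and we set

$$\mathrm{cut}_{\mathcal G}(h):=\sum_{k=1}^L\mathrm{cut}_{\mathcal G}(\boldsymbol\omega_k),\qquad \mathrm{cut}_{\mathcal H}(h):=\mathrm{cut}_{\mathcal H}(\boldsymbol\mu).$$

A *sample* is a distribution on examples $(i,j,y)\in\mathbb N_n\times\mathbb N_p\times\{-1,1\}$, given by rational weights. The error of $h$ is $\mathrm{err}(h):=\Pr[h(i,j)\ne y]$. Weights are only a convenience: by rounding them, any distribution of polynomial support can be approximated to any constant accuracy in total variation by a polynomially long list of points from its support.

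The numbers $K$, $L$ and $\varepsilon$ are constants, and running time is measured in the size of the graphs and the sample. Let $L_K(\varepsilon)$ be the least $L\ge2$ with the following property. For some $\eta>0$, a randomized polynomial time algorithm maps every sample that has a $K$-hypothesis of error at most $\eta$ to an $L$-hypothesis of expected error at most $\varepsilon$.

Our reductions start from games. A *$d$-to-1 game* has vertex sets $U$ and $V$ and an explicit distribution on edges $e=(u,v)$. Each edge carries a map $\pi_e:\mathbb N_{R'}\to\mathbb N_R$ whose fibers have size at most $d$. For $d=1$ these maps are bijections. The *value* of the game is the maximum of $\Pr[\pi_e(\ell(v))=\ell(u)]$ over assignments $\ell$ sending $U$ to $\mathbb N_R$ and $V$ to $\mathbb N_{R'}$. We use two statements.

- $(\mathrm G_d)$: for every $\eta\in(0,1/2)$ there are $R,R'$ such that it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.
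- $(\mathrm G_d^*)$: the same, with value exactly $1$ in the first case.

Statement $(\mathrm G_1)$ is the Unique Games Conjecture of Khot (2002), proved in a recent preprint (OpenAI, 2026a). Statement $(\mathrm G_2)$ is the theorem completed by Khot, Minzer and Safra (2023). Statements $(\mathrm G_2^*)$ and $(\mathrm G_4^*)$ come from the preprints of OpenAI (2026b) and Fei et al. (2026), respectively. We use all of them as black boxes, and each theorem names the one it needs.

## 4. The Algorithm

Let $\sigma^2:=1$ for even $K$ and $\sigma^2:=1-K^{-2}$ for odd $K$. Define

$$\rho:=\frac1{\sigma\sqrt{K-1}},\qquad\text{so that}\qquad \lambda_K=\frac{1-\rho^2}{\rho^2}. \tag{2}$$

The relaxation gives each latent vertex a unit vector $\mathbf u_j$. It gives each observed vertex a vector $\mathbf v_i$ with $\|\mathbf v_i\|\le1$ and a bias $m_i\in[-1,1]$. The *score* of a pair is

$$s(i,j):=m_i+\frac{\langle\mathbf u_j,\mathbf v_i\rangle}{\rho}.$$

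To respect cut budgets $\phi_{\mathcal G}$ and $\phi_{\mathcal H}$, we add pseudometrics $\Delta_{\mathcal G}$ and $\Delta_{\mathcal H}$ on the two vertex sets as variables. Their sums over the edges must be at most $\phi_{\mathcal G}$ and $\phi_{\mathcal H}$, respectively. For all pairs we require

$$|m_i-m_{i'}|\le2\Delta_{\mathcal G}(i,i'),\qquad\|\mathbf v_i-\mathbf v_{i'}\|^2\le4\Delta_{\mathcal G}(i,i'),\qquad\|\mathbf u_j-\mathbf u_{j'}\|^2\le4\Delta_{\mathcal H}(j,j'). \tag{3}$$

All constraints are linear in the biases, the distances and the Gram matrix. Minimizing the hinge loss $\mathbb E(1-y\,s(i,j))_+$ is therefore a semidefinite program. As usual we ignore numerical precision, whose effect can be made arbitrarily small.

---

**Algorithm 1**

**Input:** graphs $\mathcal G,\mathcal H$, a sample, and budgets $\phi_{\mathcal G},\phi_{\mathcal H}$.

**Parameters:** $K$, $L$, $\theta>0$ and $\gamma\in(0,1)$. Put $\tau:=\theta\rho/(1-\rho^2)$.

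1. Solve the semidefinite program.
2. Partition each pseudometric space at random into clusters of diameter at most $\gamma^2$, using Lemma A.17. Give all vertices of a cluster the vector and bias of one of its members.
3. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_L$ and output
$$\mu_j:=\arg\max_k\langle\mathbf g_k,\mathbf u_j\rangle,\qquad\omega_{k,i}:=\mathrm{sign}\big(\langle\mathbf g_k,\mathbf v_i\rangle+\tau m_i\big).$$

---

The bias $m_i$ represents the average of the $K$ labels of vertex $i$. It is shared by all latent vertices, so the rounding can use it without any search. The weight $\tau$ is chosen so that the guarantee for an unbiased vertex holds for every bias.

## 5. Main Result

For $\lambda>0$ define

$$\varepsilon^*(\lambda,L):=\Phi\Big(-\sqrt{2\log (L)/\lambda}\Big).$$

**Theorem 1** *Fix $K\ge3$ and $L\ge2$.*

*(i) Assume $(\mathrm G_1)$. There is $\delta>0$ such that, for every sufficiently small $\eta>0$, it is NP-hard to distinguish samples on which some $K$-hypothesis has error at most $\eta$ from samples on which every $L$-hypothesis, whatever its cuts, has error at least $\varepsilon^*(\lambda_K,L)+\delta$.*

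*(ii) For all $\theta,\delta>0$ there are $\gamma$ and $C$, depending only on $K,L,\theta,\delta$, with the following property. If some $K$-hypothesis within the cut budgets has error at most $\eta$, then the output $h$ of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{err}(h)\le\Phi\big(-\theta/\sqrt{\lambda_K}\big)+\Phi(\theta)^L+\delta+C\eta,$$

$$\mathbb E\,\mathrm{cut}_{\mathcal G}(h)\le C\phi_{\mathcal G}\log n,\qquad\mathbb E\,\mathrm{cut}_{\mathcal H}(h)\le C\phi_{\mathcal H}\log p.$$

*If either graph is a path, its logarithmic factor can be dropped.*

**Corollary 2** *Assume $(\mathrm G_1)$ and NP ≠ RP. Then $L=L_K(\varepsilon)$ satisfies (1), both as $\varepsilon\to0$ for fixed $K\ge3$ and as $K\to\infty$ for fixed $\varepsilon\in(0,1/2)$.*

We first analyze the algorithm. Write $\bar\varepsilon:=\Phi(-\theta/\sqrt{\lambda_K})+\Phi(\theta)^L$.

**Lemma 3** *For every $\delta>0$ there is $\xi\in(0,1)$, depending only on $K,L,\theta,\delta$, such that Step 3 mislabels any example with $y\,s(i,j)\ge1-\xi$ with probability at most $\bar\varepsilon+\delta$.*

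**Proof** Put $m:=ym_i$, $a:=y\langle\mathbf u_j,\mathbf v_i\rangle$ and $Z:=\max_k\langle\mathbf g_k,\mathbf u_j\rangle$. The components of the $\mathbf g_k$ orthogonal to $\mathbf u_j$ are independent of $Z$ and $\mu_j$. Hence

$$y\big(\langle\mathbf g_{\mu_j},\mathbf v_i\rangle+\tau m_i\big)=\tau m+aZ+bN,$$

where $N$ is a standard Gaussian independent of $Z$ and $0\le b\le\sqrt{1-a^2}$. A mistake requires this quantity to be nonpositive.

The hypothesis says that $m\ge1-\xi-a/\rho$. Since $m\le1$, it also gives $a\ge-\xi$. On the event $\theta\le Z\le\theta+\xi^{-1/2}$ we therefore have

$$\tau m+aZ\ge\tau(1-a/\rho)+a\theta-\tau\xi-\sqrt\xi=\tau(1-\rho a)-\tau\xi-\sqrt\xi\ge(1-\xi')\,\tau(1-\rho a),$$

where $\xi':=(\tau\xi+\sqrt\xi)/(\tau(1-\rho))$. For small $\xi$ the last expression is positive.

The identity $(1-\rho a)^2-(1-\rho^2)(1-a^2)=(a-\rho)^2$ shows that

$$\tau(1-\rho a)\ge\tau\sqrt{1-\rho^2}\;b=b\,\theta/\sqrt{\lambda_K}.$$

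The probability of a mistake is thus at most

$$\Phi\big(-(1-\xi')\theta/\sqrt{\lambda_K}\big)+\Phi(\theta)^L+\Pr[Z>\theta+\xi^{-1/2}],$$

which tends to $\bar\varepsilon$ as $\xi\to0$. ■

**Proof of Theorem 1(ii)** Let $h^*=(\boldsymbol\omega_1,\dots,\boldsymbol\omega_K,\boldsymbol\mu)$ be the given hypothesis, and write $\mathbf w_i:=(\omega_{1,i},\dots,\omega_{K,i})$. With $\mathbf e_k$ the standard basis vectors and $\mathbf 1$ the all-ones vector, set

$$m_i:=\frac1K\sum_k\omega_{k,i},\qquad\mathbf v_i:=\frac{\mathbf w_i-m_i\mathbf 1}{\sigma\sqrt K},\qquad\mathbf u_j:=\sqrt{\frac K{K-1}}\Big(\mathbf e_{\mu_j}-\frac{\mathbf 1}K\Big).$$

Then $\|\mathbf u_j\|=1$. Also $\|\mathbf v_i\|^2=(1-m_i^2)/\sigma^2\le1$, because $|m_i|\ge1/K$ when $K$ is odd. The pseudometrics $\mathcal I(\mathbf w_i\ne\mathbf w_{i'})$ and $\mathcal I(\mu_j\ne\mu_{j'})$ satisfy (3) and the budgets. Finally $\langle\mathbf u_j,\mathbf v_i\rangle=\rho\,(h^*(i,j)-m_i)$, so $s=h^*$. The optimum of the program is therefore at most $2\eta$.

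Take $\xi$ from Lemma 3 and set $\gamma:=\rho\xi/12$. By (3), Step 2 changes each score by at most $2\gamma^2+4\gamma/\rho\le\xi/2$. So Lemma 3 applies to every example whose hinge loss after Step 1 is at most $\xi/2$. By Markov's inequality the remaining examples have weight at most $4\eta/\xi$. This proves the error bound.

Only edges between clusters can be cut by the output. By Lemma A.17 their expected numbers are $\mathcal O(\phi_{\mathcal G}\log n)/\gamma^2$ and $\mathcal O(\phi_{\mathcal H}\log p)/\gamma^2$, without the logarithm for a path. Each such edge of $\mathcal G$ is counted at most $L$ times. ■

We turn to the lower bound. For $\lambda>0$ and $m\in[0,1]$ let

$$\Gamma_\lambda(m):=\int_0^m\Phi\big(\Phi^{-1}(s)/\sqrt\lambda\big)\,ds=\Pr\big[Z\le\Phi^{-1}(m),\ X>0\big], \tag{4}$$

where $Z$ and $X$ are jointly Gaussian, standard, and have correlation $(1+\lambda)^{-1/2}$. The function $\Gamma_\lambda$ is convex and 1-Lipschitz. We aim for samples on which a single labeling can do well only on a small set of latent vertices.

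**Definition 4** *A sample is $(\lambda,\delta)$-resistant if, for every labeling $\boldsymbol\omega$ of $\mathcal G$ and every set $A$ of latent vertices,*

$$\Pr[j\in A,\ \omega_i\ne y]\ge\Gamma_\lambda(\Pr[j\in A])-\delta.$$

A *$d$-gadget* is a finite multiset $\Omega$ of functions $\mathbb N_K\to\{-1,1\}$ with two properties. First, it is invariant under a 2-transitive group of permutations of $\mathbb N_K$. Second, for all $x_1,\dots,x_d\in\Omega$ and $y\in\{-1,1\}$, the set

$$B_y:=\{k:x_1(k)=\dots=x_d(k)=y\}$$

is nonempty. Let $P_y$ be the law of $(x_1,\dots,x_d,z)$ when the $x$'s are independent and uniform in $\Omega$, and $z$ is then uniform in $B_y$.

From a $d$-to-1 game and a $d$-gadget we build a sample of polynomial size. The observed vertices are $V\times\Omega^{R'}$ and the latent vertices are $U\times\mathbb N_K^R$. The edges of the two graphs are arbitrary. An example is generated as follows.

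1. Draw an edge $e=(u,v)$ and a uniform sign $y$.
2. Independently for each $l\in\mathbb N_R$, draw $\big((x_{l'})_{l'\in\pi_e^{-1}(l)},z_l\big)$ from $P_y$. A fiber of size less than $d$ is padded with dummy coordinates, which are then discarded.
3. Output $i=(v,x)$, $j=(u,z)$ and $y$.

Fix an orthonormal basis $\chi_1,\dots,\chi_{K-1}$ of the mean-zero functions on $\mathbb N_K$ under the uniform distribution. Let $\psi^y_a$ be the average of $\chi_a$ over $B_y$, viewed as a function of $x_1,\dots,x_d$.

**Proposition 5** *The construction has the following properties.*

*(i) Given $e$ and $y$, each of $x$ and $z$ is uniformly distributed.*

*(ii) If the game has value at least $1-\eta$, then some $K$-hypothesis has error at most $\eta$. Every observed vertex receives both signs among its $K$ labelings.*

*(iii) The functions $\psi_a^y$ have mean zero, and*

$$\mathbb E\,\psi^y_a\psi^y_b=\frac{\mathbb E[K/|B_y|]-1}{K-1}\,\mathcal I(a=b),\qquad\mathbb E\,\psi^+_a\psi^-_b=-\frac{\mathcal I(a=b)}{K-1}.$$

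**Proof** (i): For $x$ this is the definition. For $z$ it follows from transitivity of the group.

(ii): Given a good assignment $\ell$, let $\boldsymbol\omega_k$ label $(v,x)$ by $x_{\ell(v)}(k)$, and let $\boldsymbol\mu$ label $(u,z)$ by $z_{\ell(u)}$. On a satisfied edge, $x_{\ell(v)}(z_{\ell(u)})=y$. Every member of $\Omega$ takes both signs, since the sets $B_y$ are nonempty.

(iii): The means vanish by (i). Given $x_1,\dots,x_d$, draw $z\in B_y$ and $z'\in B_{y'}$ independently and uniformly, and put $q:=\Pr[z=z']$. By 2-transitivity, $(z,z')$ is a mixture of a uniform equal pair and a uniform distinct pair. Hence

$$\mathbb E\,\psi^y_a\psi^{y'}_b=\mathbb E\,\chi_a(z)\chi_b(z')=\Big(q-\frac{1-q}{K-1}\Big)\mathcal I(a=b)=\frac{Kq-1}{K-1}\,\mathcal I(a=b).$$

Here $q=\mathbb E[1/|B_y|]$ if $y=y'$, and $q=0$ otherwise. ■

For the rest of this section we take $d=1$ and

$$\Omega:=\Big\{x:\Big|\sum_kx(k)\Big|\le1\Big\}.$$

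For even $K$ we have $|B_y|=K/2$. For odd $K$, the size $|B_y|$ equals $(K\pm1)/2$ with equal probability. In both cases $\mathbb E[K/|B_y|]=2/\sigma^2$. Define $r\in(0,1)$ and $c\in(0,1]$ by

$$r^2:=\frac{2/\sigma^2-1}{K-1},\qquad c\,r^2:=\frac1{K-1}.\qquad\text{Then}\qquad r^2\,\frac{1+c}2=\rho^2. \tag{5}$$

The pair of vectors $(\psi^+,\psi^-)$ has the same covariances as $(rY^+,rY^-)$, where $Y^+$ and $Y^-$ are jointly Gaussian standard vectors with cross-covariance $-c\boldsymbol I$.

For even $K$ we have $c=1$ and $r=\rho$. For odd $K$ we have $r>\rho$, so treating the two values of $y$ separately would give the wrong exponent. The next lemma treats them together. We write $T_rg(w):=\mathbb E\,g(rw+\sqrt{1-r^2}\,W)$, with $W$ a standard Gaussian vector.

**Lemma 6** *Let $Y^+,Y^-$ be as above, in any dimension $N$. Let $g:\mathbb R^N\to[0,1]$ have Gaussian mean $m$, and let $F:=T_rg$. Then*

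$$\tfrac12\,\mathbb E\min\big(F(Y^+),F(Y^-)\big)\ge\Gamma_{\lambda_K}(m).$$

**Proof** We may assume $0<m<1$. Define

$$\Lambda(a):=\Pr\big[Y_1^+\le\Phi^{-1}(a),\ Y^-_1\le\Phi^{-1}(a)\big].$$

Let $B$ be a set of Gaussian measure $a$. Lemma A.14, applied to the $c$-correlated pair $(Y^+,-Y^-)$, gives

$$\Pr[Y^+\in B,\ Y^-\in B]=a-\Pr[Y^+\in B,\ Y^-\notin B]\ge\Lambda(a), \tag{6}$$

with equality when $B$ is a halfspace.

If $c=1$ then $\Lambda(a)=(2a-1)_+$. If $c<1$ then

$$\Lambda'(a)=2\Phi\Big(\Phi^{-1}(a)\sqrt{\tfrac{1+c}{1-c}}\Big),$$

which increases from $0$ to $2$. In either case $\Lambda(a)=\int(a-b)_+\,d\nu(b)$ for a finite nonnegative measure $\nu$ on $[0,1]$.

Put $a(s):=\Pr[F(Y^+)>s]$, so that $\int_0^1a(s)\,ds=m$. Applying (6) to the level sets of $F$ gives

$$\mathbb E\min\big(F(Y^+),F(Y^-)\big)\ge\int_0^1\Lambda(a(s))\,ds=\int\Big(m-\int_0^1\min(a(s),b)\,ds\Big)d\nu(b). \tag{7}$$

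The inner integral equals the supremum of $\mathbb E[F(Y^+)\,\mathcal I(Y^+\in B)]$ over sets $B$ of measure $b$. By Lemma A.14 with correlation $r$, this supremum is largest, among functions of mean $m$, for $g^*(w):=\mathcal I(w_1\le\Phi^{-1}(m))$.

The function $F^*:=T_rg^*$ is a decreasing function of $w_1$. Its level sets are halfspaces, so (7) is an equality for $F^*$. Consequently

$$\tfrac12\,\mathbb E\min\big(F(Y^+),F(Y^-)\big)\ge\tfrac12\,\mathbb E\min\big(F^*(Y^+),F^*(Y^-)\big)=\mathbb E\big[F^*(Y^+)\,\mathcal I(Y_1^+>Y_1^-)\big].$$

The last term equals $\Pr[Z\le\Phi^{-1}(m),\ Y_1^+-Y_1^->0]$, where $Z:=rY_1^++\sqrt{1-r^2}\,W_1$. By (5), the correlation of $Z$ with $Y_1^+-Y_1^-$ is $r\sqrt{(1+c)/2}=\rho$. The claim follows from (2) and (4). ■

To transfer this to the discrete setting we use influences. If a function $g$ on a product space has Efron–Stein decomposition $g=\sum_Ig_I$, put

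$$\mathrm{Inf}^D_l(g):=\sum_{I\ni l,\ |I|\le D}\mathbb E\,g_I^2.$$

This quantity is convex in $g$. When $g$ takes values in $[0,1]$, it is at most $1$ and its sum over $l$ is at most $D$.

**Lemma 7** *For every $\delta>0$ there are $D$ and $\alpha>0$, independent of $R$, such that the following holds. Let $y$ be a uniform sign and draw $(x_l,z_l)$ independently from $P_y$ for $l\in\mathbb N_R$. Suppose that $g:\mathbb N_K^R\to[0,1]$ has $\mathrm{Inf}_l^D(g)\le\alpha$ for all $l$. Then every $f:\Omega^R\to\{-1,1\}$ satisfies*

$$\mathbb E\big[g(z)\,\mathcal I(f(x)\ne y)\big]\ge\Gamma_{\lambda_K}(\mathbb Eg)-\delta.$$

**Proof** Let $F^y(x):=\mathbb E[g(z)\mid x,y]$. Since $x$ is independent of $y$, the left side is at least

$$\tfrac12\,\mathbb E\min(F^+,F^-)=\tfrac12\,\mathbb Eg-\tfrac14\,\mathbb E|F^+-F^-|. \tag{8}$$

Write $g=P(\chi)$ as a multilinear polynomial in the variables $\chi_a(z_l)$. The $z_l$ are independent given $x$ and $y$, so $F^y=P(\psi^y)$. Obtain $Q$ from $P$ by multiplying each coefficient of degree $k$ by $(1-\beta)^k$ and deleting all terms of degree above $D$.

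Put $\delta':=\delta/5$, where we may assume $\delta<1$, and set $\beta:=(1-r)\delta'$. Choose $D$ so that $r^D\le\delta'$ and $(1-\beta)^D\le\delta'$. Then choose $\alpha$ so that Lemma A.15 holds with accuracy $\delta'$ on both $\Omega$ and $\mathbb N_K$. We make three approximations.

First, by Proposition 5(iii) the monomials in $\psi^y$ are orthogonal, and those of degree $k$ have norm $r^k$. We have $\mathbb Eg^2\le1$ and $r^k(1-(1-\beta)^k)\le\beta kr^k\le\delta'$. Hence

$$\|F^y-Q(\psi^y)\|_2\le\delta'.$$

Second, $\frac12(Q(\psi^+)-Q(\psi^-))$ has degree at most $D$, variance at most $1$ and influences at most $\alpha$. Expand the $\psi_a^\pm$ in an orthonormal basis of the mean-zero functions on $\Omega$, and replace this basis by Gaussians. This replaces $(\psi^+,\psi^-)$ by $(rY^+,rY^-)$. Moreover $Q(rw)=T_rQ(w)$ by multilinearity. Lemma A.15 gives

$$\mathbb E|Q(\psi^+)-Q(\psi^-)|\le\mathbb E|T_rQ(Y^+)-T_rQ(Y^-)|+2\delta'.$$

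Third, before the high degrees were deleted, $Q(\chi)$ was the average of $g$ after resampling each coordinate with probability $\beta$, and so took values in $[0,1]$. The deletion changed it by at most $\delta'$ in $L^2$. Apply Lemma A.15 to the distance from $[0,1]$. If $\bar g$ denotes $Q$ clipped to $[0,1]$, then under the Gaussian measure

$$\mathbb E|Q-\bar g|\le2\delta'.$$

In particular $|\mathbb E\bar g-\mathbb Eg|\le2\delta'$ and $\mathbb E|T_rQ-T_r\bar g|\le2\delta'$.

Together these estimates show that (8) is at least

$$\tfrac12\,\mathbb E\bar g-\tfrac14\,\mathbb E|T_r\bar g(Y^+)-T_r\bar g(Y^-)|-3\delta'.$$

By Lemma 6 this is at least $\Gamma_{\lambda_K}(\mathbb E\bar g)-3\delta'\ge\Gamma_{\lambda_K}(\mathbb Eg)-5\delta'$. ■

**Lemma 8** *For every $\delta>0$ there is $\eta>0$, independent of $R$, such that every 1-to-1 game of value at most $\eta$ yields a $(\lambda_K,2\delta)$-resistant sample.*

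**Proof** Fix $\boldsymbol\omega$ and $A$, and put $g_u(z):=\mathcal I((u,z)\in A)$. For $e=(u,v)$ rename the coordinates by $z'_{l'}:=z_{\pi_e(l')}$, and define $g_e(z'):=g_u(z)$. Let $g_v$ be the average of $g_e$ over the edges at $v$. The law of $(x,z',y)$ does not depend on $e$, so

$$\Pr[j\in A,\ \omega_i\ne y]=\mathbb E_v\,\mathbb E\big[g_v(z')\,\mathcal I(\omega_{(v,x)}\ne y)\big],\qquad\Pr[j\in A]=\mathbb E_v\,\mathbb Eg_v.$$

Take $D$ and $\alpha$ from Lemma 7. Call $v$ *exceptional* if $\mathrm{Inf}^D_{l'}(g_v)>\alpha$ for some $l'$, and assign such an $l'$ to $v$. By convexity, at least a fraction $\alpha/2$ of the edges at $v$ then have $\mathrm{Inf}^D_{\pi_e(l')}(g_u)\ge\alpha/2$.

Each $g_u$ has at most $2D/\alpha$ coordinates of influence at least $\alpha/2$. Assign one of these at random to $u$, if there are any. In expectation this satisfies at least a fraction $\alpha^2/(4D)$ of the edges at each exceptional vertex. With $\eta:=\delta\alpha^2/(4D)$, the exceptional vertices therefore have probability at most $\delta$.

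Lemma 7 applies to all other vertices. By Jensen's inequality,

$$\Pr[j\in A,\ \omega_i\ne y]\ge\mathbb E_v\,\Gamma_{\lambda_K}(\mathbb Eg_v)-2\delta\ge\Gamma_{\lambda_K}(\Pr[j\in A])-2\delta.\qquad■$$

**Lemma 9** *On a $(\lambda,\delta)$-resistant sample, every $L$-hypothesis has error at least $L\,\Gamma_\lambda(1/L)-L\delta$. Moreover $L\,\Gamma_\lambda(1/L)>\varepsilon^*(\lambda,L)$ for $L\ge2$.*

**Proof** Apply Definition 4 to each $\boldsymbol\omega_k$ with $A=\{j:\mu_j=k\}$. Summing over $k$ and using convexity of $\Gamma_\lambda$ gives the first claim.

Let $Z'$ be a standard Gaussian conditioned to be at most $\Phi^{-1}(1/L)$. Then $Z'\le0$, and $\Phi$ is strictly convex on the negative axis. Hence

$$L\,\Gamma_\lambda(1/L)=\mathbb E\,\Phi(Z'/\sqrt\lambda)>\Phi(\mathbb EZ'/\sqrt\lambda).$$

For $s:=\sqrt{2\log L}$ we have $e^{-s\mathbb EZ'}\le\mathbb Ee^{-sZ'}\le Le^{s^2/2}=e^{s^2}$. So $\mathbb EZ'\ge-s$. ■

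**Proof of Theorem 1(i)** Let $2\delta:=L\,\Gamma_{\lambda_K}(1/L)-\varepsilon^*(\lambda_K,L)$, which is positive. Apply the construction to the games of $(\mathrm G_1)$, with $\eta$ so small that Lemma 8 gives $(\lambda_K,\delta/L)$-resistance. Proposition 5(ii) handles games of value at least $1-\eta$. Lemma 9 handles games of value at most $\eta$. ■

**Proof of Corollary 2** Suppose that an algorithm attains expected error $\varepsilon\le\varepsilon^*(\lambda_K,L)$ with $L$ labelings. Run it on the samples of Theorem 1(i). In the first case, Markov's inequality shows that its error is below $\varepsilon^*(\lambda_K,L)+\delta$ with probability at least $\delta$. In the second case this never happens. The error can be computed, so NP = RP. Therefore

$$\log L_K(\varepsilon)>\tfrac12\lambda_K\,\Phi^{-1}(\varepsilon)^2.$$

For the upper bound let $\zeta:=\varepsilon/(K+1)$. Apply Theorem 1(ii) with vacuous budgets and

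$$\theta:=\sqrt{\lambda_K}\,|\Phi^{-1}(\varepsilon-3\zeta)|,\qquad L:=\Big\lceil\frac{\log(1/\zeta)}{\Phi(-\theta)}\Big\rceil,\qquad\delta:=\zeta,\qquad\eta:=\zeta/C.$$

Then $\Phi(\theta)^L\le\zeta$, so the expected error is at most $\varepsilon$. The Gaussian tail estimate gives

$$\log L=\theta^2/2+\mathcal O\big(\log(2+\theta)+\log\log(1/\zeta)\big),$$

which agrees with (1) in both limits. ■

## 6. Discussion

We now apply the main result to the two settings that motivated the latent graph model.

### 6.1 Uniform Multitask Prediction

Here the latent vertices are $p$ tasks, and any assignment of labelings to tasks is allowed. Theorem 1(i) needs a small amount of noise. For large $K$ the noise can be removed at the cost of a constant factor in the exponent. The proof is in the Appendix.

**Theorem 10** *Fix $d\ge2$. For all sufficiently large $K$ there is $\lambda=(1-o(1))K/(2^d-1)$ such that the following holds for every $L\ge2$ and some $\delta>0$. Assuming $(\mathrm G_d^*)$, it is NP-hard to distinguish samples that some $K$-hypothesis fits exactly from samples on which every $L$-hypothesis has error at least $\varepsilon^*(\lambda,L)+\delta$. Assuming only $(\mathrm G_d)$, the same holds with an arbitrarily small constant error in place of the exact fit.*

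With $d=2$, the second statement gives the exponent $(1/3-o(1))K$ without relying on any of the 2026 preprints.

Next we return to online prediction. Consider a sequence of $T$ examples fixed in advance, with $T$ known. Let $M$ be the number of the learner's mistakes, and let $M^*$ be that of the best $K$-hypothesis. Say that the learner has *mistake rate* $\varepsilon$ if, for some constants $C_1,c_1>0$ and all such sequences,

$$\mathbb EM\le\varepsilon T+C_1M^*+\mathrm{poly}(n,p)\,T^{1-c_1}.$$

The matrix algorithm of Herbster et al. (2020a, Theorem 1) has mistake rate $0$. Call a learner *$L$-proper* if it outputs an $L$-hypothesis, possibly at random, before seeing each pair $(i_t,j_t)$, and predicts with that hypothesis.

**Corollary 11** *Fix $K\ge3$ and $L\ge2$. For all $\theta,\delta>0$, some polynomial time $L$-proper learner has mistake rate $\Phi(-\theta/\sqrt{\lambda_K})+\Phi(\theta)^L+\delta$. Assuming $(\mathrm G_1)$ and NP ≠ RP, none has mistake rate $\varepsilon^*(\lambda_K,L)$. Under these assumptions, the least $L$ that permits rate $\varepsilon$ satisfies (1).*

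**Proof** Drop the pseudometrics from the relaxation, and run projected online gradient descent (Zinkevich, 2003) on the hinge loss. The set of Gram matrices and biases has Euclidean diameter $\mathcal O(n+p)$, and the gradients have norm $\mathcal O(\sqrt K)$. The total hinge loss is therefore at most $2M^*+\mathcal O((n+p)\sqrt{KT})$.

Before each trial, round the current point by Step 3. By Lemma 3, the probability of a mistake is at most $\bar\varepsilon+\delta$ plus $1/\xi$ times the hinge loss. Summing over trials gives the first claim.

Conversely, run a learner of rate $\varepsilon^*(\lambda_K,L)$ on independent examples from a sample of Theorem 1(i), and return its hypothesis at a uniformly random trial. The expected error is $\mathbb EM/T$. In the first case of that theorem $\mathbb EM^*\le\eta T$. For small $\eta$ and polynomially large $T$, the expected error thus exceeds $\varepsilon^*(\lambda_K,L)$ by at most half the gap in Theorem 1(i). The proof now ends as for Corollary 2. ■

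One might hope to escape the lower bound by storing something other than labelings, such as a quantized weight vector for each task. An *encoding* is any polynomial time map $\mathrm{Eval}(w,i,j)\in\{-1,1\}$, where $w$ is a binary string. The error of $w$ is the error of the predictor $\mathrm{Eval}(w,\cdot,\cdot)$.

**Theorem 12** *Assume $(\mathrm G_1)$ and NP ≠ RP. Fix $K\ge3$, $\varepsilon\in(0,1/2)$, $\eta>0$, $b\ge0$, a polynomial $q$ and an encoding. Suppose that a randomized polynomial time algorithm maps every sample having a $K$-hypothesis of error at most $\eta$ to a string of length at most $bp+q(n)$ and expected error at most $\varepsilon$. Then*

$$b\ge\frac{\lambda_K\,\Phi^{-1}(\varepsilon)^2}{2\log2}-1.$$

A $K$-hypothesis needs only $b=\lceil\log_2K\rceil$. The output of Algorithm 1 has $b=\lceil\log_2L\rceil$, which matches Theorem 12 up to a factor $1+o(1)$ in both limits.

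**Proof** Write $\lambda=\lambda_K$ and $\theta:=\sqrt\lambda\,|\Phi^{-1}(\varepsilon)|$. Suppose, to the contrary, that $2^b<\frac12e^{\theta^2/2}$.

We first bound an exponential moment. Take a $(\lambda,\delta)$-resistant sample and any labeling $\boldsymbol\omega$. Let $X:=\Pr[\omega_i\ne y\mid j]$ be its error on a random task, and let $W:=\Phi(Z/\sqrt\lambda)$ for a standard Gaussian $Z$. Apply Definition 4 with $A=\{X<s\}$, and write $m=\Pr[A]$. Then

$$\mathbb E(s-X)_+\le sm-\Gamma_\lambda(m)+\delta\le\mathbb E(s-W)_++\delta.$$

For $x\ge0$ and $\kappa>0$ we have $e^{-\kappa x}=\int_0^\infty\kappa^2e^{-\kappa s}(s-x)_+\,ds$. It follows that

$$\mathbb Ee^{-\kappa X}\le\mathbb Ee^{-\kappa W}+\kappa\delta.$$

The function $s\mapsto\Phi(-s/\sqrt\lambda)$ is decreasing, is convex for $s\ge0$, and equals $\varepsilon$ at $\theta$. Choose $\kappa$ so that its slope at $\theta$ is $-\theta/\kappa$. The tangent line gives $\kappa(\varepsilon-W)\le\theta\big((-Z)_+-\theta\big)$. Hence

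$$\mathbb Ee^{\kappa(\varepsilon-W)}\le e^{-\theta^2}\big(e^{\theta^2/2}+\tfrac12\big)\le\tfrac32e^{-\theta^2/2}.$$

For sufficiently small constants $\delta,\delta'>0$ we conclude that, for every $\boldsymbol\omega$,

$$\mathbb Ee^{\kappa(\varepsilon+\delta'-X)}\le\tfrac74e^{-\theta^2/2}. \tag{9}$$

By Proposition 5 and Lemma 8, it is NP-hard to distinguish samples having a $K$-hypothesis of error at most $\eta/2$ from $(\lambda,\delta)$-resistant samples. Given such a sample, draw tasks $j_1,\dots,j_{p'}$ independently. Form a new sample whose latent vertex $a$ is uniform in $\mathbb N_{p'}$, and whose pair $(i,y)$ is drawn conditionally on $j_a$. Run the algorithm on it. Accept if the output has the permitted length and has error at most $\varepsilon+\delta'$.

In the first case, two applications of Markov's inequality show that we accept with probability at least $\delta'/2$.

In the second case, a fixed string $w$ determines a labeling $\mathrm{Eval}(w,\cdot,a)$ for each $a$. By (9) and independence, its error is at most $\varepsilon+\delta'$ with probability at most $(\frac74e^{-\theta^2/2})^{p'}$. A union bound over strings limits the acceptance probability to $2^{q(n)+1}(7/8)^{p'}$. This is below $\delta'/4$ for polynomially large $p'$.

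Thus NP ⊆ BPP, which implies NP = RP. ■

### 6.2 Switching

Now the data form a sequence $(i_1,y_1),\dots,(i_T,y_T)$. The latent graph is the path of trials, and its cut is the number of switches. Here the sharp exponent needs no noise.

**Theorem 13** *Assume $(\mathrm G_1)$, and fix $K\ge3$ and $L\ge2$. There is $\delta'>0$ such that, for every constant $A\ge1$, it is NP-hard to distinguish the following cases, given a sequence and an integer $S$.*

*(a) Some $K$ labelings with at most $S$ switches label every trial correctly.*

*(b) Any $L$ labelings with at most $AS$ switches mislabel at least $(\varepsilon^*(\lambda_K,L)+\delta')T$ trials.*

**Proof** Take $\delta$ from Theorem 1(i). Choose integers $N_1,N_2$ and a sufficiently small $\eta>0$ with

$$\sqrt{\frac{\log L}{2N_1}}\le\frac\delta8,\qquad\frac{2A}{N_2}\le\frac\delta8,\qquad\eta\le\min\Big(\frac\delta8,\frac1{4N_1N_2}\Big).$$

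Start from the sample constructed for Theorem 1(i). A random *block* is obtained by drawing $j$ and then drawing $N_1$ independent pairs $(i,y)$ conditionally on $j$. This distribution has polynomial support. We can therefore compute a polynomially long list of $N$ blocks that approximates it within $\eta$ in total variation.

Form the sequence by writing each block $N_2$ times in succession, omitting $j$. Then $T=NN_1N_2$. Set $S:=2N$.

Suppose that the hypothesis of Proposition 5(ii) has error at most $\eta$. Use the labeling $\boldsymbol\omega_{\mu_j}$ on all copies of a block drawn from $j$. This takes at most $N$ switches and mislabels at most $2\eta T$ trials. Every vertex receives both signs among the $K$ labelings, so each mislabeled trial can be corrected with two more switches. The total is at most $N+4\eta T\le S$, which gives (a).

Suppose instead that every $L$-hypothesis has error at least $\varepsilon^*+\delta$, where $\varepsilon^*=\varepsilon^*(\lambda_K,L)$. For any $L$ labelings,

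$$\mathbb E_j\min_k\Pr[\omega_{k,i}\ne y\mid j]\ge\varepsilon^*+\delta.$$

By Hoeffding's maximal inequality, the error of the best of these labelings on a random block has expectation at least $\varepsilon^*+\delta-\sqrt{\log(L)/(2N_1)}$. Passing to the list loses at most $\eta$. Of the $NN_2$ copies of blocks, at most $AS=2AN$ contain a switch, and discarding them loses at most $2A/N_2$. This gives (b) with $\delta':=\delta/2$. ■

In case (a), Theorem 1(ii) applies with $\eta=0$ and $\mathcal H$ a path. It gives expected error $\bar\varepsilon+\delta$, for any $\delta>0$, with $\mathcal O(S)$ expected switches.

Conversely, suppose that an algorithm achieves expected error $\varepsilon^*(\lambda_K,L)$ with at most $CS$ expected switches. Take $A\ge2C/\delta'$. By Markov's inequality it produces a certificate against (b) with probability at least $\delta'/2$. So, given $(\mathrm G_1)$ and NP ≠ RP, Equation (1) also describes the number of labelings needed for noise-free switching with $\mathcal O(S)$ switches.

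### 6.3 Final Remarks

Under the stated assumptions, $K$ recurring labelings can be predicted at a cost polynomial in $K$, while fitting them to constant error takes exponentially many labelings. Our lower bounds concern explicit fits, proper learners and short descriptions. They do not bound the mistakes of an unrestricted online learner.

Two questions remain. For exactly realizable multitask samples, Theorems 1(ii) and 10 leave the exponent between $(1/3-o(1))K$ and $\lambda_K$. In addition, our reductions keep $K$ and $\varepsilon$ constant, and we do not know the tradeoff when they vary with the size of the graphs.

## Appendix A. Auxiliary Results

We use four known results. The first is due to Borell (1985); see Mossel (2010, Section 5) for the functional form.

**Lemma A.14** *Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $r\boldsymbol I$, where $r\in[0,1]$. For all measurable $f,g$ with values in $[0,1]$,*

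$$\mathbb E\,f(X)g(Y)\le\Pr\big[X_1\le\Phi^{-1}(\mathbb Ef),\ Y_1\le\Phi^{-1}(\mathbb Eg)\big].$$

The second is the invariance principle of Mossel et al. (2010), in the Lipschitz form of Isaksson and Mossel (2012, Section 3).

**Lemma A.15** *Fix a finite probability space, an integer $D$ and $\delta>0$. There is $\alpha>0$ with the following property. Let $\mathcal X$ consist of any number of independent copies of an orthonormal family of mean-zero functions on this space, and let $\mathcal Y$ be a corresponding array of independent standard Gaussians. Let $Q$ be a polynomial whose monomials contain at most one variable from each copy. If $Q$ has degree at most $D$, variance at most $1$ and all influences at most $\alpha$, then*

$$|\mathbb E\,\varphi(Q(\mathcal X))-\mathbb E\,\varphi(Q(\mathcal Y))|\le\delta$$

*for every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$.*

The third is Theorem 1.14 and Proposition 1.15 of Mossel (2010). The form with low-degree influences follows by first applying the smoothing of his Lemma 6.2, since resampling at rate $\beta$ leaves influences of at most $\mathrm{Inf}^D_l+(1-\beta)^{2D}$.

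**Lemma A.16** *Let $(X_l,Z_l)$ be independent copies of a finitely supported pair with maximal correlation at most $\rho_0<1$. For every $\delta>0$ there are $D$ and $\alpha>0$, independent of the number of copies, such that the following holds. If $f,g$ take values in $[0,1]$ and $\min(\mathrm{Inf}^D_l(f),\mathrm{Inf}^D_l(g))\le\alpha$ for all $l$, then*

$$\mathbb E\,f(X)g(Z)\ge J(\mathbb Eg,\mathbb Ef)-\delta.$$

*Here $J(m,s):=\Pr[G\le\Phi^{-1}(m),\ G'\ge\Phi^{-1}(1-s)]$ for standard Gaussians $G,G'$ of correlation $\rho_0$.*

The fourth is the random partition of Bartal (1996).

**Lemma A.17** *Given a pseudometric $\Delta$ on $N$ points and $a>0$, one can sample in polynomial time a partition into clusters of diameter at most $a$ that separates each pair $i,i'$ with probability at most $\mathcal O(\log N)\,\Delta(i,i')/a$.*

If only the edges of a path matter, the factor $\mathcal O(\log N)$ can be replaced by $1$. Lay the path on the real line with edge lengths given by $\Delta$, and cut it by a randomly shifted grid of width $a$.

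**Proof of Theorem 10** We may assume that $K$ is prime, since the largest prime not exceeding $K$ is $(1-o(1))K$.

Identify $\mathbb N_K$ with the field $\mathbb F_K$, and choose $x^0:\mathbb F_K\to\{-1,1\}$ uniformly at random. Let $\Omega$ consist of the compositions of $x^0$ with the $K(K-1)$ invertible affine maps. These maps form a 2-transitive group.

For $d$ fixed maps and a fixed sign, $|B_y|$ has mean at least $2^{-d}K$. Changing one value of $x^0$ changes it by at most $d$. McDiarmid's inequality gives

$$\Pr\big[|B_y|<2^{-d}K-K^{2/3}\big]\le\exp(-2K^{1/3}/d^2).$$

There are at most $2K^{2d}$ choices of maps and sign. So for large $K$ some $x^0$ makes every $|B_y|$ at least $2^{-d}K-K^{2/3}>0$, and then $\Omega$ is a $d$-gadget.

By Proposition 5(iii), the maximal correlation between $(x_1,\dots,x_d)$ and $z$, under either $P_y$, is at most some $\rho_0$ with

$$\rho_0^2=\frac{2^d-1+o(1)}{K}.$$

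Set $\lambda:=\rho_0^{-2}-1$. In view of Proposition 5(ii) and Lemma 9, it suffices to show that, for every $\delta>0$, games of sufficiently small value yield $(\lambda,2\delta)$-resistant samples.

Fix $\boldsymbol\omega$ and $A$. Put $f_v(x):=\mathcal I(\omega_{(v,x)}=-1)$ and $g_u(z):=\mathcal I((u,z)\in A)$. For an edge $e=(u,v)$, regard each padded fiber of $\pi_e$ as a single coordinate of $f_v$. Take $D$ and $\alpha$ for which Lemma A.16 holds under both laws $P_y$. Call $e$ *exceptional* if $f_v$ and $g_u$ violate its influence condition.

On any other edge, apply Lemma A.16 to $f_v$ under $P_+$ and to $1-f_v$ under $P_-$. With $m=\mathbb Eg_u$ and $s=\mathbb Ef_v$, this gives

$$\Pr[j\in A,\ \omega_i\ne y\mid e]\ge\tfrac12J(m,s)+\tfrac12J(m,1-s)-\delta\ge J(m,\tfrac12)-\delta=\Gamma_\lambda(m)-\delta.$$

The second inequality uses convexity of $J$ in $s$. Indeed, its derivative is $\Pr[G\le\Phi^{-1}(m)\mid G'=\Phi^{-1}(1-s)]$, which increases with $s$.

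It remains to bound the probability of an exceptional edge. A set of coordinates that meets at most $D$ fibers has size at most $dD$. Hence the degree-$D$ influence of the fiber over $l$ on $f_v$ is at most

$$\sum_{l'\in\pi_e^{-1}(l)}\mathrm{Inf}^{dD}_{l'}(f_v).$$

An exceptional edge therefore has some $l'$ with $\mathrm{Inf}_{l'}^{dD}(f_v)>\alpha/d$ and $\mathrm{Inf}^D_{\pi_e(l')}(g_u)>\alpha$. Each $v$ has at most $d^2D/\alpha$ coordinates of the first kind, and each $u$ has at most $D/\alpha$ of the second. Assigning random members of these lists satisfies each exceptional edge with probability at least $\alpha^2/(dD)^2$.

If the value of the game is at most $\delta\alpha^2/(dD)^2$, the exceptional edges thus have probability at most $\delta$. Averaging over edges and using convexity of $\Gamma_\lambda$ proves $(\lambda,2\delta)$-resistance. ■
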